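\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{A short proof of the reduction theorem for spatiotemporal Gaussian random fields with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the reduction theorem of Leonenko and Ruiz--Medina. The theorem concerns a stationary, spatially isotropic Gaussian random field with continuous nonnegative covariance. A square--integrable function of this field, of Hermite rank $m\geq 1$, is integrated over a fixed compact set in space and a growing time interval. We replace the usual splitting into short and long time lags by one change of variable, the one behind Steffensen's inequality. This gives an explicit bound for the mean--square error of the reduction on every time interval. The bound tends to zero if the covariance vanishes at large time lags, uniformly over the spatial set, and the spatial average of its $m$th power is not integrable in time. The hypotheses of the original theorem imply both conditions.
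\end{abstract}

\section{Introduction}

The volume of an excursion set is one of the basic geometric summaries of a random surface (see Adler and Taylor \cite{AT}). For a surface evolving in time, integrating this volume produces a sojourn functional. Under long--range dependence (LRD), such functionals are studied through the reduction principle of Taqqu \cite{T75,T79} and Dobrushin and Major \cite{DM}, which states that only the first nonconstant term of the Hermite expansion matters in the limit. For its use in sojourn problems, see Berman \cite{Be} and Ivanov and Leonenko \cite{IL}. Time--dependent fields on the sphere are treated by Marinucci, Rossi and Vidotto \cite{MRV}.

Leonenko and Ruiz--Medina \cite[Theorem 1]{LRM} proved this principle on $\K\times[0,T]$, for a convex body $\K$, without assuming that the covariance is separable or regularly varying. After the Hermite expansion, they cut the range of time lags at $T^{\delta}$ and estimate the two pieces separately, using a bound on the density of the distance between two random points of $\K$. The exponent $\delta$ comes from a growth assumption on the variance. Cuts of this kind also appear in Makogin and Spodarev \cite[Theorem 2.10]{MS}, for Hermite rank one, and in Leonenko and Ruiz--Medina \cite{LRM25}, for growing spatial domains. Maini and Nourdin \cite[Proposition 4]{MN} iterate the Cauchy--Schwarz inequality instead. They assume an even rank and the integrability of some power of the covariance, and the latter excludes the logarithmic decay allowed in \cite{LRM}. For further reduction results, see Leonenko, Maini, Nourdin and Pistolato \cite{LMNP24,LMNP26}.

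This paper keeps the classical Hermite variance identity and replaces all the subsequent estimates by the single line (\ref{key}) below. The idea is to measure a time lag $\tau$ by the amount $v(\tau)$ of normalized variance that the leading Hermite term accumulates up to that lag. Correlations are at most one, so $v(\tau)\leq\tau$. Taking $v$ as the variable of integration then bounds the error by a Ces\`aro mean of a function tending to zero. No cut--off has to be chosen, no geometric probability is needed, and only one limit is taken.

The change of variable is a classical proof of the inequality of Steffensen \cite{St} (see Mitrinovi\'c \cite[pp.~107--119]{Mi} for its history). Our contribution is to apply it to the reduction problem, where we have not seen it used, and so obtain the explicit bound (\ref{bound}). The argument also dispenses with $\delta$. We claim no priority for that qualitative improvement, since dominance of the lowest chaos for nonnegative long--memory covariances is regarded as standard (see \cite[Section 3.3.1]{LMNP26}).

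Section \ref{prel} recalls two elementary identities. The reduction theorem is stated and proved in Section \ref{red}. Sojourn functionals and examples follow in Sections \ref{soj} and \ref{ex}, and Section \ref{disc} compares the proof with the cut--off method. Numbered statements of \cite{LRM} refer to its arXiv version.

\section{Random distances and Hermite polynomials}
\label{prel}

Let $\K\subset\R^{d}$ be a compact set with volume $|\K|>0$ and diameter $\mathcal{D}(\K)$, for instance a convex body. Let $\rho_{\K}$ be the distance between two independent uniform points of $\K$. For a bounded Borel function $f$, passing to the lag $\tau=|t-s|$ gives
\begin{equation}\label{lag}
\int_{[0,T]^{2}}\int_{\K^{2}}f(\|\x-\y\|,|t-s|)\,d\x\,d\y\,dt\,ds
=2T|\K|^{2}\int_{0}^{T}\Big(1-\frac{\tau}{T}\Big)\E f(\rho_{\K},\tau)\,d\tau .
\end{equation}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The Hermite polynomials are defined by $e^{az-a^{2}/2}=\sum_{n\geq0}H_{n}(z)a^{n}/n!$. Every $F\in L_{2}(\R,\phi(z)dz)$ has the expansion
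\[
F=\sum_{n\geq0}\frac{F_{n}}{n!}H_{n},\qquad F_{n}=\int_{\R}F(z)H_{n}(z)\phi(z)\,dz,\qquad \sum_{n\geq0}\frac{F_{n}^{2}}{n!}<\infty .
\]
Let $X,X'$ be jointly Gaussian standard variables with correlation $r$. Comparing coefficients in $\E[e^{aX-a^{2}/2}e^{cX'-c^{2}/2}]=e^{rac}$ gives $\E[H_{n}(X)H_{k}(X')]=1_{\{n=k\}}n!\,r^{n}$. Since the expansion of $F$ converges in $L_{2}$, we obtain the well--known formula
\begin{equation}\label{cov}
\E[F(X)F(X')]=\sum_{n\geq0}\frac{F_{n}^{2}}{n!}\,r^{n}.
\end{equation}

\section{Reduction for spatiotemporal random fields with LRD in time}
\label{red}

Conditions 1 and 2 below are those of \cite{LRM}.

\medskip
\noindent\textbf{Condition 1.} The Gaussian field $\{Z(\x,t),\ \x\in\R^{d},\ t\in\R\}$ is measurable and mean--square continuous, with zero mean, unit variance and covariance
\[
\E[Z(\x,t)Z(\y,s)]=C(\|\x-\y\|,|t-s|)\geq0 .
\]

Thus $C$ is continuous, $0\leq C\leq1$ and $C(0,0)=1$. For $n\geq0$ and $T>0$, put
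\[
L_{n}(T)=\int_{0}^{T}\Big(1-\frac{\tau}{T}\Big)\E\,C^{n}(\rho_{\K},\tau)\,d\tau .
\]
This number is positive, because $C>0$ near $(0,0)$ and $\rho_{\K}$ takes arbitrarily small values with positive probability. By Fubini's theorem, (\ref{cov}) and (\ref{lag}), every $F\in L_{2}(\R,\phi(z)dz)$ satisfies
\begin{equation}\label{var}
\E\Big[\int_{0}^{T}\!\int_{\K}F(Z(\x,t))\,d\x\,dt\Big]^{2}=2T|\K|^{2}\sum_{n\geq0}\frac{F_{n}^{2}}{n!}\,L_{n}(T).
\end{equation}
In particular, for $m\geq1$, the integral of $H_{m}(Z)$ has variance
\[
\sigma_{m,\K}^{2}(T)=2\,m!\,T|\K|^{2}L_{m}(T).
\]

\noindent\textbf{Condition 2.}
\begin{itemize}
\item[(i)] $\sup_{0\leq z\leq\mathcal{D}(\K)}C(z,\tau)\to0$ as $\tau\to\infty$.
\item[(ii)] For the given $m\geq1$, there is $\delta\in(0,1)$ such that $T^{-\delta}L_{m}(T)\to\infty$ as $T\to\infty$.
\end{itemize}

In \cite{LRM}, the expectation in $L_{m}(T)$ is written as an integral against the density of $\rho_{\K}$. Condition 2(i) says that the nonincreasing envelope
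\[
b(\tau)=\sup\{C(z,s):\ 0\leq z\leq\mathcal{D}(\K),\ s\geq\tau\}\in[0,1]
\]
tends to zero.

\subsection{Reduction theorem}

Let $\G\in L_{2}(\R,\phi(z)dz)$ have Hermite rank $m$, so that $m$ is the least $n\geq1$ with $\G_{n}\neq0$. Set $A_{T}=\int_{0}^{T}\int_{\K}\G(Z(\x,t))\,d\x\,dt$ and
\[
Y_{T}=\frac{A_{T}-\E[A_{T}]}{|\G_{m}|\,\sigma_{m,\K}(T)/m!},\qquad
Y_{m,T}=\frac{\operatorname{sgn}(\G_{m})}{\sigma_{m,\K}(T)}\int_{0}^{T}\!\int_{\K}H_{m}(Z(\x,t))\,d\x\,dt .
\]

\begin{theorem}\label{main}
Under Condition 1, for $\G$ of Hermite rank $m$ and every $T>0$,
\begin{equation}\label{bound}
\E[Y_{T}-Y_{m,T}]^{2}\leq\frac{\kappa}{L_{m}(T)}\int_{0}^{L_{m}(T)}b(s)\,ds,
\qquad\kappa=\frac{m!}{\G_{m}^{2}}\sum_{n>m}\frac{\G_{n}^{2}}{n!}<\infty .
\end{equation}
Suppose also that Condition 2(i) holds and $L_{m}(T)\to\infty$, as is the case under Condition 2. Then $Y_{T}-Y_{m,T}\to0$ in mean square as $T\to\infty$. If either of $Y_{T}$, $Y_{m,T}$ converges in distribution, so does the other, to the same limit.
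\end{theorem}

\begin{proof}
The difference $Y_{T}-Y_{m,T}$ is $m!/(|\G_{m}|\sigma_{m,\K}(T))$ times the integral of $F(Z)$, where $F=\G-\G_{0}-\G_{m}H_{m}/m!$. So (\ref{var}) gives
\begin{equation}\label{err}
\E[Y_{T}-Y_{m,T}]^{2}=\frac{m!}{\G_{m}^{2}}\sum_{n>m}\frac{\G_{n}^{2}}{n!}\,\frac{L_{n}(T)}{L_{m}(T)} .
\end{equation}
For $0\leq\tau\leq T$, let
\[
v(\tau)=\int_{0}^{\tau}\Big(1-\frac{s}{T}\Big)\E\,C^{m}(\rho_{\K},s)\,ds .
\]
The integrand is continuous with values in $[0,1]$. Hence $v$ is $C^{1}$ and nondecreasing, $v(\tau)\leq\tau$, and $v(T)=L_{m}(T)$. For $n>m$ we have $C^{n}(\rho_{\K},\tau)\leq b(\tau)C^{m}(\rho_{\K},\tau)$. As $b$ is nonincreasing,
\begin{equation}\label{key}
L_{n}(T)\leq\int_{0}^{T}b(\tau)\,v'(\tau)\,d\tau\leq\int_{0}^{T}b(v(\tau))\,v'(\tau)\,d\tau=\int_{0}^{L_{m}(T)}b(s)\,ds .
\end{equation}
Inserting this in (\ref{err}) proves (\ref{bound}). The right--hand side of (\ref{bound}) equals $\kappa\int_{0}^{1}b(sL_{m}(T))\,ds$, which tends to zero by bounded convergence when $b\to0$ and $L_{m}(T)\to\infty$. Slutsky's lemma gives the last assertion.
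\end{proof}

\begin{remark}\label{nec}
Each $L_{n}(T)$ is nondecreasing in $T$. By monotone convergence, $L_{m}(T)\to\infty$ is equivalent to
\begin{equation}\label{lrd}
\int_{0}^{\infty}\E\,C^{m}(\rho_{\K},\tau)\,d\tau=\infty .
\end{equation}
Under Condition 1, this is also necessary for the mean--square convergence, provided that $\G_{n}\neq0$ for some $n>m$. Indeed, if $L_{m}(T)$ is bounded, then the $n$th term of (\ref{err}) stays away from zero for $T\geq1$, because $L_{n}(T)\geq L_{n}(1)>0$.
\end{remark}

\section{Sojourn functionals}
\label{soj}

Let $M_{T}^{(1)}(u)$ and $M_{T}^{(2)}(u)$ be the volumes of the subsets of $\K\times[0,T]$ on which $Z\geq u$ and $|Z|\geq u$, respectively.

\begin{corollary}\label{cor}
Assume Conditions 1 and 2(i), and let $T\to\infty$.
\begin{itemize}
\item[(a)] If (\ref{lrd}) holds with $m=1$, then, for each $u\in\R$,
\[
\frac{M_{T}^{(1)}(u)-T|\K|(1-\Phi(u))}{\phi(u)\,|\K|\sqrt{2TL_{1}(T)}}
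\]
converges in distribution to a standard normal variable.
\item[(b)] If (\ref{lrd}) holds with $m=2$, then, for each $u>0$, the difference between
\[
\frac{M_{T}^{(2)}(u)-2T|\K|(1-\Phi(u))}{2u\phi(u)\,|\K|\sqrt{TL_{2}(T)}}
\quad\text{and}\quad
\frac{\int_{0}^{T}\int_{\K}(Z^{2}(\x,t)-1)\,d\x\,dt}{2|\K|\sqrt{TL_{2}(T)}}
\]
tends to zero in mean square.
\end{itemize}
\end{corollary}

\begin{proof}
For $\G(z)=1_{\{z\geq u\}}$ we have $\G_{1}=\phi(u)$, and $Y_{1,T}$ is exactly standard normal. For $\G(z)=1_{\{|z|\geq u\}}$ we have $\G_{1}=0$ and $\G_{2}=2u\phi(u)$. Apply Theorem \ref{main}.
\end{proof}

These statements correspond to Theorems 2 and 3 of \cite{LRM}. Our normalizing constants, computed directly from $Y_{T}$, differ from those printed there: (a) contains the factor $|\K|$, and (b) has $2u\phi(u)$ in place of $[\phi(u)]^{2}$.

\section{Examples}
\label{ex}

\subsection{Separable covariance structures}

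Under Condition 1, suppose that $C(z,\tau)=C_{\mathcal{S}}(z)C_{\mathcal{T}}(\tau)$, with $C_{\mathcal{S}}(0)=1$ and $C_{\mathcal{T}}(\tau)\to0$. Then Condition 2(i) holds, and (\ref{lrd}) means that $\int_{0}^{\infty}C_{\mathcal{T}}^{m}(\tau)\,d\tau=\infty$. The two functions $C_{\mathcal{T}}$ used below are convex and decrease to zero, so they are covariances by P\'olya's criterion.

For $C_{\mathcal{T}}(\tau)=(1+\tau)^{-1/m}$, the quantity $L_{m}(T)$ is of order $\log T$. Theorem \ref{main} gives the reduction, although Condition 2(ii) fails for every $\delta$.

Next take $C_{\mathcal{S}}\equiv1$, $C_{\mathcal{T}}(\tau)=1/\log(e+\tau)$ and $\G=H_{m}+H_{m+1}$. Here $b=C_{\mathcal{T}}$ and $L_{n}(T)\sim T/(2\log^{n}T)$. By (\ref{err}), both sides of (\ref{bound}) are asymptotic to $\kappa/\log T$. The constant in (\ref{bound}) therefore cannot be lowered in general.

\subsection{Non--separable covariance functions}

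Let $\varphi$ be continuous on $[0,\infty)$ and completely monotone, with $\varphi(0)=1$. Gneiting \cite{Gn} showed that
\begin{equation}\label{gn}
C(z,\tau)=\frac{1}{(1+a\tau^{2\alpha})^{\beta d/2}}\,
\varphi\Big(\frac{z^{2}}{(1+a\tau^{2\alpha})^{\beta}}\Big),\qquad a>0,\quad\alpha,\beta\in(0,1],
\end{equation}
is a covariance function on $\R^{d}\times\R$.

\begin{proposition}
The covariance (\ref{gn}) satisfies Condition 2(i). It satisfies (\ref{lrd}) if and only if $m\alpha\beta d\leq1$.
\end{proposition}

\begin{proof}
By Bernstein's theorem, $\varphi$ is the Laplace transform of a probability measure on $[0,\infty)$, so it is positive and nonincreasing. For $0\leq z\leq\mathcal{D}(\K)$ this gives
\[
0<\varphi(\mathcal{D}(\K)^{2})\leq(1+a\tau^{2\alpha})^{\beta d/2}\,C(z,\tau)\leq1 .
\]
Thus $C(z,\tau)$ is of order $(1+\tau)^{-\alpha\beta d}$, uniformly in such $z$, and both claims follow.
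\end{proof}

The range $m\alpha\beta d\leq1$ does not involve $\varphi$, unlike the range stated in \cite[Proposition 2]{LRM}.

\section{Discussion}
\label{disc}

Since $b$ is nonincreasing and at most one, for all $L,M>0$,
\[
\frac{1}{L}\int_{0}^{L}b(s)\,ds\leq\frac{M}{L}+b(M).
\]
With $L=L_{m}(T)$, the right--hand side is the estimate produced by cutting the lags at $M$. The choice $M=T^{\delta}$ recovers, up to constants, the final estimate in the proof of \cite{LRM}. Keeping $M$ fixed, letting $T\to\infty$ and then $M\to\infty$, is the familiar two--limit variant of that argument. The change of variable in (\ref{key}) does at least as well as every such cut, without introducing any.

The bound (\ref{bound}) is asymptotically exact in the logarithmic example of Section \ref{ex}. We do not claim that it has the best order for covariances with power decay, where the ratios in (\ref{err}) can be evaluated directly.

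\end{document}
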